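\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\minicr}{\textsc{Min-ICR}}
\newcommand{\icr}{\textsc{ICR-Dec}}
\newcommand{\smpi}{\textsc{SMPI}}
\newcommand{\smti}{\textsc{SMTI}}
\newcommand{\smt}{\textsc{SMT}}
\newcommand{\maxcut}{\textsc{Max Cut}}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{\bf Offline Interview Minimization in Matching Markets: A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a two-sided market often know their preferences only in part, and learn more through costly interviews. An offline planner knows the true preferences and seeks the fewest interviews after which some matching is super-stable, that is, stable however the remaining uncertainty is resolved. Rastegari, Goldberg and Manlove proved that the decision version of this problem is NP-complete, even if the initial preferences are lists with ties of size at most 3. We give a short proof by a different reduction. From any graph with $m$ edges we build a market in which the optimal number of interviews is $4m$ minus the size of a maximum cut. The proof needs no degree bound and no orientation of the graph. It uses only ties of size at most 2, which is best possible.
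\end{abstract}

\section{Introduction}
\label{sec:intro}
In the \emph{stable marriage problem} of Gale and Shapley~\cite{GS62}, men and women are to be paired so that no man and woman would both rather be with each other. In a large market an agent may be unable to rank two candidates before meeting them. An \emph{interview} is such a meeting, and it informs both participants. It is natural to ask how many interviews are needed before the information gathered guarantees that some matching is stable.

Rastegari, Goldberg and Manlove~\cite{RGM16} proposed measuring interview strategies against an \emph{offline} optimum, chosen with knowledge of the true preferences. Their main result~\cite[Theorem~9]{RGM16} is that deciding whether this optimum is at most a given number is NP-complete, even when the initial preferences are lists with ties of size at most 3. In this paper we give a short proof of that theorem, which also lowers the bound from 3 to 2.

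The idea can be seen with two agents, each of whom must break a tie between two candidates. Each needs two interviews, so together they normally need four. If, however, they are a man and a woman who appear in each other's ties, then three suffice. We turn a graph into a market in which every vertex chooses either ``men'' or ``women''. This choice obliges one agent of the chosen sex, on each incident edge, to break a tie. An edge then costs three interviews if its ends choose differently, and four otherwise. So minimizing the number of interviews amounts to finding a maximum cut.

\paragraph{Related work}
The closest work is~\cite{RGM16}, which contains the only earlier proof of the theorem that we know of. That proof builds a market with a unique stable matching and encodes a vertex cover in the choice of interviews. Its ties grow with the degrees of the graph. It therefore starts from Vertex Cover in graphs of maximum degree 3, and needs a lemma that orients such graphs with all in-degrees and out-degrees at most 2. Covers are then converted into interview sets, and interview sets into covers.

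We encode the solution in the choice of the matching instead. Degrees then affect only strictly ordered lists, so both the degree bound and the orientation lemma disappear. Moreover, once the matching is chosen the necessary interviews are forced, so a single count gives both directions of the reduction. The price is a larger market, still of linear size. From~\cite{RGM16} we borrow the use of couples who truly rank each other first, and the observation that one interview within a couple can serve both members. Our vertex gadget is the classical $2\times2$ market with two stable matchings, a standard way of creating independent binary choices (see~\cite{GI89,Man13} for background).

The interview model is due to Rastegari, Condon, Immorlica and Leyton-Brown~\cite{RCIL13}, who showed that it is NP-hard to find a minimum certificate for the stable matching that is optimal for one side. Bampis et al.~\cite{BDEMST24} studied markets in which only one side is uncertain, and proved offline hardness for finding the stable matching that is optimal for that side. Both results concern a particular stable matching, whereas here any stable matching will do. Interviews in random markets, under a different notion of stability, are studied in~\cite{ACRS25,BGR26}.

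\section{Preliminary definitions and results}
\label{sec:defs}
The model and the problems in this section are those of~\cite{RGM16}.

\subsection{\smpi, \smti, and super-stability}
An instance $I$ of \smpi\ (Stable Marriage with Partially ordered preferences and Incomplete lists) consists of equally many men and women, a set of mutually \emph{acceptable} man--woman pairs, and, for each agent, a strict partial order on his or her acceptable candidates. In the special case \smti\ (Ties and Incomplete lists), each order is a ranked list of \emph{indifference classes}, or \emph{ties}, and two candidates are incomparable exactly when they lie in the same tie. An \smti\ instance in which all pairs are acceptable is an instance of \smt.

A \emph{matching} $\mu$ is a set of disjoint acceptable pairs. An acceptable pair outside $\mu$ \emph{blocks} $\mu$ unless one of its members has a partner in $\mu$ whom he or she strictly prefers to the other member. (Such pairs are called very weak blocking pairs in~\cite{RGM16}.) A matching that no pair blocks is \emph{super-stable}. When all the orders are total, this is ordinary \emph{stability}.

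\subsection{Refining the preferences by interviews}
Let $\succ$ be the profile of \emph{true preferences}, which gives each agent a total order extending his or her order in $I$. An \emph{interview} is an acceptable pair. A set $T$ of interviews produces an instance $I_T$: each agent learns the true order of the candidates that he or she has interviewed, and adds it to the initial order, together with whatever follows by transitivity.

\begin{observation}\label{obs}
\textup{(a)} A matching that is super-stable in $I_T$ is stable under $\succ$.
\textup{(b)} If $I$ is an \smti\ instance, then an agent can compare two initially tied candidates in $I_T$ if and only if he or she has interviewed both.
\end{observation}

Part (a) holds because every comparison in $I_T$ is true. Part (b) holds because a chain of comparisons between two members of a tie stays inside the tie, where only interviewed candidates are compared.

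\subsection{The interview minimizing problem}
\begin{definition}
Given an \smpi\ instance $I$ and true preferences $\succ$, the problem \minicr\ asks for a smallest set $T$ of interviews such that $I_T$ has a super-stable matching. The problem \icr\ asks, given also an integer $K\ge0$, whether there is such a set with $|T|\le K$.
\end{definition}

In the language of~\cite{RGM16}, the instances $I_T$ are the \emph{interview-compatible refinements} of $I$ that are consistent with $\succ$, and the \emph{cost} of such a refinement is the least size of a set $T$ that produces it. So \icr\ is exactly the problem of~\cite[Definition~5]{RGM16}.

Section~\ref{sec:npc} proves the main theorem and extends it to complete lists. Section~\ref{sec:conc} discusses what the proof does and does not settle.

\section{NP-completeness results}
\label{sec:npc}
We begin with membership in NP. If the matching is made part of the certificate, no algorithm for finding super-stable matchings is needed.

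\begin{lemma}\label{lem:np}
\icr\ belongs to NP.
\end{lemma}
\begin{proof}
Given $T$ and a matching $\mu$, check that $|T|\le K$, compute $I_T$, and check that no pair blocks $\mu$.
\end{proof}

For a simple graph $G=(V,E)$ and $S\subseteq V$, let $\cut(S)$ be the number of edges with exactly one end in $S$. The problem \maxcut\ asks, given $G$ and an integer $k\le|E|$, whether $\cut(S)\ge k$ for some $S$. It is NP-complete~\cite{GJS76}. This is the only outside result that the proof uses.

\begin{theorem}\label{thm:main}
\icr\ is NP-complete. It remains so for \smti\ instances whose ties have size at most $2$, and hence for those whose ties have size at most $3$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:np} it suffices to reduce from \maxcut. Let $G=(V,E)$ and $k$ be given. For each vertex $v$, create
\begin{itemize}
\item two men $a_v,c_v$ and two women $b_v,d_v$, who form the \emph{square} of $v$;
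\item a man $m_{vu}$ and a woman $w_{vu}$ for each neighbor $u$ of $v$.
\end{itemize}
Let $M_v$ list these men $m_{vu}$, and $W_v$ these women $w_{vu}$, in any fixed strict order. The instance $I$ has the following lists, written best first, with ties in parentheses. The true preferences $\succ$ are obtained by erasing the parentheses.
\[
\begin{array}{rl@{\qquad\qquad}rl}
a_v: & b_v\ \ W_v\ \ d_v & b_v: & c_v\ \ M_v\ \ a_v\\
c_v: & d_v\ \ b_v & d_v: & a_v\ \ c_v\\
m_{vu}: & (w_{uv}\ \ b_v) & w_{vu}: & (m_{uv}\ \ a_v)
\end{array}
\]
For $S\subseteq V$, let the matching $\mu_S$ consist of all the couples $(m_{vu},w_{uv})$, together with
\[
(a_v,b_v),\ (c_v,d_v)\ \text{ for } v\in S,
\qquad
(a_v,d_v),\ (c_v,b_v)\ \text{ for } v\notin S.
\]
Thus in the square of $v$, the men get their first choices if $v\in S$, and the women get theirs if $v\notin S$.

\medskip
\emph{Only the matchings $\mu_S$ can become super-stable.}
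A matching that is super-stable in some $I_T$ is stable under $\succ$. So it contains every couple $(m_{vu},w_{uv})$, since these two truly rank each other first. The remaining agents can then be matched only within their squares. Each square is perfectly matched, since otherwise it contains an unmatched man and an unmatched woman, who block. Hence the matching is $\mu_S$ for some $S$.

\medskip
\emph{The interviews that $\mu_S$ needs.}
No pair inside a square blocks $\mu_S$, because one of its members has his or her first choice. The only other acceptable pairs outside $\mu_S$ are those of the forms $(a_v,w_{vu})$ and $(m_{vu},b_v)$.

Let $v\in S$. Then $a_v$ has his first choice, so $(a_v,w_{vu})$ does not block. But $b_v$ has her last choice, so $(m_{vu},b_v)$ blocks unless $m_{vu}$ learns that he prefers $w_{uv}$ to $b_v$. By Observation~\ref{obs}(b), he learns this exactly when he interviews both. Symmetrically, if $v\notin S$ then $(m_{vu},b_v)$ does not block, and $(a_v,w_{vu})$ ceases to block exactly when $w_{vu}$ interviews both men in her tie.

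Call $m_{vu}$ \emph{exposed} if $v\in S$, and call $w_{vu}$ \emph{exposed} if $v\notin S$. We have shown that $\mu_S$ is super-stable in $I_T$ if and only if $T\supseteq T_S$, where $T_S$ consists of the interviews between each exposed agent and the two members of his or her tie.

\medskip
\emph{The count.}
There are $2|E|$ exposed agents, one for each end of each edge, and each contributes two interviews to $T_S$. An interview is contributed twice exactly when both participants are exposed, that is, when it is $(m_{vu},w_{uv})$ with $v\in S$ and $u\notin S$. Therefore
\[
|T_S|=4|E|-\cut(S).
\]
The optimal number of interviews is thus $4|E|-\max_S\cut(S)$. It is at most $K=4|E|-k$ if and only if $G$ has a cut of size at least $k$. The construction takes polynomial time, so the theorem follows.
\end{proof}

The bound 2 cannot be lowered. If all ties have size 1, then $I$ already has a stable matching~\cite{GS62} and no interview is needed. Incomplete lists, on the other hand, are not essential.

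\begin{corollary}\label{cor:smt}
\icr\ is NP-complete for \smt\ instances whose ties have size at most $2$.
\end{corollary}
\begin{proof}
Append the missing candidates to each list above, in the same strict order in $I$ and in $\succ$. A stable matching still contains all the couples $(m_{vu},w_{uv})$. If a square is not perfectly matched within itself, then it contains a man and a woman who are each unmatched or matched to an appended candidate, and they block. So again only the matchings $\mu_S$ can become super-stable. No new pair blocks $\mu_S$, since every agent strictly prefers his or her partner to all appended candidates. The sets $T_S$ and the count are therefore unchanged.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conc}
We have derived the hardness of offline interview minimization from one fact: a man and a woman can share an interview, whereas two agents of the same sex cannot.

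When the target matching is prescribed and ties have size at most 2, an optimal set of interviews can be found in polynomial time~\cite[Section~4]{RGM16}. Rastegari, Goldberg and Manlove asked whether \minicr\ itself is tractable in some restricted setting. Theorem~\ref{thm:main} shows that ties of size at most 2 do not give such a setting unless P${}={}$NP: choosing the matching is already hard.

The Vertex Cover reduction has two further consequences, namely hardness when one side is indifferent between all candidates, and hardness for a prescribed matching with ties of size at most 3~\cite[Corollaries~10 and~11]{RGM16}. Those are separate results, and we have not reproved them.

Our reduction lets different agents have different ties. It leaves open the complexity of \minicr\ in tiered markets, where all men share one list of indifference classes and all women share another.

\end{document}
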